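# A Sum Theorem for Maximal $L^p$-Regularity under Rockafellar's Interior Condition in Hilbert Space and Application to Evolution Variational Inequalities

Claude

*Autonomous unpublished manuscript*

Let $H$ be a real Hilbert space, let $1<p<\infty$, and let $T$ and $B$ be maximal monotone operators in $H$ with $\operatorname{int}D(T)\cap D(B)\neq\emptyset$. By Rockafellar's theorem, $T+B$ is maximal monotone. We prove that the same condition preserves maximal $L^p$-regularity, understood as an a priori estimate that is uniform on bounded sets: if $B$ has this property, then so does $T+B$. No growth, domination, or potential structure is required of $T$. The result applies, for every such $p$, when $B$ is a convex subdifferential or the negative generator of an analytic contraction semigroup. Under the same hypotheses, $d/dt+T+B$ is maximal monotone from $L^{p'}(0,\tau;H)$ to $L^p(0,\tau;H)$ whenever its domain is nonempty. This gives strong solutions of evolution variational inequalities with pseudomonotone perturbations, under a boundedness or coercivity assumption, on convex sets that may have empty interior. A linear example shows that the interior condition cannot be replaced by $D(T)-D(B)=H$, even when both summands have maximal regularity.

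## 1. Preliminaries

Throughout, $H$ is a real Hilbert space, identified with its dual. Exponents $p,q$ belong to $(1,\infty)$, and $p'=p/(p-1)$. We write $\|\cdot\|_p$ for the $L^p$ norm in time and $\operatorname{meas}$ for Lebesgue measure. The indicator function of a closed convex set $K$ is $I_K$.

For a maximal monotone operator $A:H\supseteq D(A)\to2^H$, let $J_t=(I+tA)^{-1}$ and $A_t=(I-J_t)/t$. Put $|Ax|=\min\{\|a\|:a\in Ax\}$, with $|Ax|=\infty$ outside $D(A)$. Since $|Ax|=\sup_{t>0}\|A_tx\|$, this function is lower semicontinuous. One consequence will be used repeatedly. If $u$ is continuous and $|Au(0)|\le\lambda$, then $\{t\in(0,\tau):|Au(t)|>\lambda\}$ is open, and $|Au(s)|\le\lambda$ at the left endpoint $s$ of each of its components.

**Definition 1.** Let $f\in L^1(0,\tau;H)$. A *strong solution* of
$$u'+Au\ni f\tag{1}$$
is a function $u\in W^{1,1}(0,\tau;H)$ satisfying (1) almost everywhere. A *weak solution* is a uniform limit of strong solutions whose right-hand sides converge to $f$ in $L^1$. The *size* of a solution is $\tau+\|u\|_\infty+\|f\|_1$.

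The same terms are used on other time intervals. We take the following facts from Brézis [1, Theorems 2.4, 3.1, and 3.4, Lemma 3.1, and Propositions 3.2 and 3.3].

**Lemma 2.** *Let $A$ be maximal monotone.*

(i) *For $u_0\in\overline{D(A)}$ and $f\in L^1(0,\tau;H)$, there is a unique weak solution with $u(0)=u_0$. Weak solutions $u,v$ with right-hand sides $f,g$ satisfy*
$$\|u(t)-v(t)\|\le\|u(s)-v(s)\|+\int_s^t\|f-g\|,\qquad s\le t.\tag{2}$$

(ii) *If $u_0\in D(A)$ and $f\in C^1([0,\tau];H)$, then $u$ is Lipschitz. If $f=0$, its Lipschitz constant is at most $|Au_0|$.*

(iii) *A weak solution belonging to $W^{1,1}(0,\tau;H)$ is strong.*

(iv) *Suppose that $A=T+B$ with $T,B$ maximal monotone, and let $a\in Ax$. As $\varepsilon\downarrow0$, the vectors $T_\varepsilon(I+T_\varepsilon+B)^{-1}(x+a)$ converge to some $w\in Tx$ with $a-w\in Bx$.*

Comparing $u$ with the constant solution $u(s)$ in (2), we obtain
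$$\|u(t)-u(s)\|\le\|u(s')-u(s)\|+\int_{s'}^t\bigl(\|f\|+|Au(s)|\bigr),\qquad s\le s'<t.\tag{3}$$
Take $s'=s$ and consider difference quotients. If $f$ and $|Au|$ belong to $L^p$, it follows that $u\in W^{1,p}$, that $u$ is strong, and that $\|u'\|\le\|f\|+|Au|$ almost everywhere.

**Definition 3.** A maximal monotone operator $A$ has *maximal $L^p$-regularity* if for each $R>0$ there is $C>0$ such that
$$\int_0^\tau|Au|^p\le C\left(\int_0^\tau\|f\|^p+\tau\bigl(1+|Au(0)|\bigr)^p\right)\tag{4}$$
for every weak solution of (1) of size at most $R$ with $u(0)\in D(A)$ and $f\in L^p(0,\tau;H)$.

For linear operators this is the usual notion on bounded intervals. It suffices to check (4) for $f\in C^1$, by approximation, (2), lower semicontinuity, and Fatou's lemma. For such $f$ the function $|Au|$ is essentially bounded.

Rockafellar [2] proved that the sum of two maximal monotone operators in a reflexive space is maximal if
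$$\operatorname{int}D(T)\cap D(B)\neq\emptyset.\tag{5}$$
Browder and Hess [3] gave a criterion based on quasiboundedness. Asfaw [4] worked with one-sided bounds on the two operators and singled out the sum $T+\partial\phi$ with $\operatorname{int}D(T)\cap D(\phi)\neq\emptyset$. His intended application was to evolution variational inequalities on convex sets with empty interior.

In an evolution problem, however, the relevant sum contains $d/dt$ and acts on functions of time, and interior points are then lost. For instance, if $D(T)$ is bounded, the domains of $d/dt$ and of the pointwise realization of $T$ both lie in $L^\infty$, a proper dense subspace of $L^{p'}$. We therefore ask whether (5), imposed only in $H$, preserves estimate (4).

Regularity of this kind is classical for subdifferentials when $p=2$, by Brézis [1, Theorem 3.6], and for negative generators of analytic semigroups, by de Simon [5]. For operators whose domain has interior points, Bénilan and Brézis [6] proved that weak solutions have bounded variation, which is an estimate at the level of $L^1$. The published perturbation results known to us, such as those of Ôtani [7] and of Arendt and Hauer [8], require the perturbation to be dominated by the main operator or to have controlled growth.

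Our main result, Theorem 8, shows that (5) alone transfers maximal $L^p$-regularity from $B$ to $T+B$. Example 9 shows that this does not follow from regularity of the two summands together with maximality of their sum. Corollary 11 covers the operators $T+\partial\phi$ of [4]. Theorems 12 and 15 give the resulting maximality and existence theorems. Unlike [2–4], we need the underlying space to be a Hilbert space.

The difficulty is that (5) bounds the term $w\in Tu$ only in $L^1$, so $w$ cannot simply be moved to the right-hand side. We follow instead the growth of $|(T+B)u|$ through a geometric sequence of levels. At a level where $w$ is small on average, the regularity of $B$ makes further growth rare (Lemmas 4 and 5). At a fixed time, $w$ can be significant at only boundedly many levels that are large compared with the averages of $f$ (Lemmas 6 and 7).

Several ideas are adapted from other settings. Lemma 4 is an evolution analogue of the obstacle-problem decomposition used for Riesz transforms by Ouyang, Spector, and Stockdale [9]. Lemma 5 contains a self-improvement argument of Gehring type [10]. The last step of Lemma 7 is the counting argument in Novikoff's perceptron theorem [11]. The passage from level sets to $L^p$ estimates follows the pattern of Caffarelli and Peral [12].

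**Lemma 4.** *Let $B$ have maximal $L^p$-regularity for some $p$. Let $v$ be a strong solution of $v'+Bv\ni g$ on $[0,\tau]$. Fix $x\in D(B)$ and $\lambda>0$, and put $G=\|v(0)-x\|+\|g\|_1$. Then there are strong solutions of $z_n'+Bz_n\ni g_n$, $z_n(0)=x$, with*
$$\|g_n\|_\infty\le\lambda,\qquad\|g_n\|_1\le G,\qquad\|v-z_n\|_\infty\le G,$$
*such that, for every $\mu>0$,*
$$\operatorname{meas}\{|Bv|>\mu\}\le\frac G\lambda+\liminf_{n\to\infty}\operatorname{meas}\{|Bz_n|>\mu\}.\tag{6}$$

*Proof.* Let $\pi$ be the projection onto the closed unit ball of $H$. Associate with $z\in C([0,\tau];H)$ the weak solution starting at $x$ with right-hand side $\lambda\pi(n(v-z))$. By (2), some power of this map is a contraction. Let $z_n$ be its fixed point and put $g_n=\lambda\pi(n(v-z_n))$. Since $\|g_n\|_\infty\le\lambda$, the regularity of $B$ makes $z_n$ a strong solution.

The vector $g_n$ is a nonnegative multiple of $v-z_n$. Hence monotonicity gives
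$$\frac d{dt}\|v-z_n\|\le\|g\|-\|g_n\|$$
almost everywhere on $\{v\ne z_n\}$. The same holds almost everywhere on $\{v=z_n\}$, where both the derivative and $g_n$ vanish. Integration gives $\|g_n\|_1\le G$ and $\|v-z_n\|_\infty\le G$.

On $D_n=\{\|v-z_n\|\ge1/n\}$ we have $\|g_n\|=\lambda$, so $\operatorname{meas}D_n\le G/\lambda$. Suppose that $|Bv(t)|>\mu$. By lower semicontinuity, for every large $n$ either $t\in D_n$ or $|Bz_n(t)|>\mu$. Fatou's lemma now gives (6). □

**Lemma 5.** *Let $B$ have maximal $L^p$-regularity, and let $R,\delta>0$. There is $Q_0\ge1$ with the following property. If $v$ is a strong solution of $v'+Bv\ni g$ on $[0,\tau]$ of size at most $R$, and $\lambda\ge\max\{1,|Bv(0)|\}$, then*
$$\operatorname{meas}\{|Bv|>Q_0\lambda\}\le\delta Q_0^{-p}\tau+\lambda^{-1}\|g\|_1.\tag{7}$$

*Proof.* Apply Lemma 4 with $x=v(0)$. Each $z_n$ has size at most $2R$. Fix $n$ and write
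$$\sigma=|Bz_n|,\qquad Y(\nu)=\int_{\{\sigma>\nu\}}\sigma^p.$$
For $\nu\ge\lambda$, apply (4) on each component of $\{\sigma>\nu\}$. The initial value of $\sigma$ and the norm of the right-hand side are at most $\nu$ there. Summing, we obtain
$$Y(\nu)\le C_1\nu^p\operatorname{meas}\{\sigma>\nu\},$$
where $C_1\ge1$ depends only on $B,p,R$. Choose $k$ with $k^p=2C_1$. Splitting $\{\sigma>\nu\}$ at the level $k\nu$ gives
$$Y(k\nu)\le Y(\nu)\le C_1\bigl(Y(\nu)-Y(k\nu)\bigr)+\tfrac12Y(k\nu).$$
Thus $Y(k\nu)\le\theta Y(\nu)$, where $\theta=C_1/(C_1+\frac12)<1$. Since $Y(\lambda)\le C_1\lambda^p\tau$, it follows that
$$\operatorname{meas}\{\sigma>k^j\lambda\}\le C_1\theta^jk^{-jp}\tau.$$
Choose $j$ with $C_1\theta^j\le\delta$, put $Q_0=k^j$, and use (6). □

For the next two lemmas, let $T$ and $B$ be maximal monotone operators satisfying (5), and let $A=T+B$. Fix $x_0\in\operatorname{int}D(T)\cap D(B)$. A monotone operator is locally bounded at interior points of its domain [1, Proposition 2.9]. We may therefore choose $r>0$ and $m\ge1$ such that $|Bx_0|\le m$, and $|Ty|\le m$ whenever $\|y-x_0\|\le r$.

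Let $u$ be a strong solution of (1) of size at most $R$. By Lemma 2(iv), there is a measurable function $w$ with $w\in Tu$ and $u'+Bu\ni f-w$ almost everywhere. Put
$$d=R+\|x_0\|+r,\qquad\kappa=\frac dr,\qquad F(t)=3m+\sup_{0\le s<t}\frac1{t-s}\int_s^t\|f\|.\tag{8}$$
The following estimate is a standard consequence of the interior condition; compare [6] and the one-sided bounds in [4, Theorem 5].

**Lemma 6.** *If $\|x-x_0\|\le d$, $\eta\in Tx$, and $\xi\in Bx$, then*
$$\|\eta\|\le\kappa\bigl(\|\eta+\xi\|+3m\bigr).\tag{9}$$
*Moreover, for $0\le s<t\le\tau$,*
$$r\int_s^t\|w\|\le\tfrac12\|u(s)-x_0\|^2-\tfrac12\|u(t)-x_0\|^2+d\int_s^t(\|f\|+3m).\tag{10}$$

*Proof.* Monotonicity gives $\langle\eta,x-y\rangle\ge-2md$ for $\|y-x_0\|\le r$, and $\langle\xi,x-x_0\rangle\ge-md$. Minimizing over $y$ and adding, we get
$$r\|\eta\|\le\langle\eta+\xi,x-x_0\rangle+3md.$$
This implies (9). Taking $x=u$, $\eta=w$, and $\xi=f-u'-w$, and integrating, gives (10). □

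**Lemma 7.** *Let $0<\beta\le1$, $\gamma=\beta/(4\kappa)$, and $L=16\gamma^{-3}$. Suppose that $0\le s_1\le\dots\le s_N<t$, that $\lambda_1\ge LF(t)$ and $\lambda_{j+1}\ge L\lambda_j$, and that*
$$|Au(s_j)|\le\lambda_j,\qquad\int_{s_j}^t\|w\|\ge\beta\lambda_j(t-s_j)\qquad(1\le j\le N).\tag{11}$$
*Then $N\le1+8\gamma^{-2}$.*

*Proof.* Write $F=F(t)$ and
$$h_j=t-s_j,\qquad y_j=u(s_j)-u(t),\qquad e=u(t)-x_0.$$
By (3), $\|y_j\|\le2\lambda_jh_j$. Since $r\beta=4\gamma d$, inequalities (10) and (11) give
$$\langle e,y_j\rangle+\tfrac12\|y_j\|^2\ge d(4\gamma\lambda_j-F)h_j\ge2\gamma d\lambda_jh_j\ge\gamma d\|y_j\|.\tag{12}$$
The left-hand side equals $\langle\frac12(u(s_j)+u(t))-x_0,y_j\rangle$, which is at most $d\|y_j\|$. Hence $\|y_j\|\ge2\gamma\lambda_jh_j>0$. With $\varepsilon=1/(\gamma L)=\gamma^2/16$, it follows that
$$\lambda_jh_k\le\tfrac\varepsilon2\|y_k\|,\qquad Fh_j\le\tfrac\varepsilon2\|y_j\|\qquad(j<k).\tag{13}$$

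Fix $j<k$. Let $v$ solve $v'+Av\ni0$ on $[s_j,t]$ with $v(s_j)=u(s_j)$. By Lemma 2, $v$ is $\lambda_j$-Lipschitz and $\|u-v\|\le Fh_j$ on this interval. Therefore $\|y_k\|\le\lambda_jh_k+2Fh_j$, and (13) yields
$$\|y_k\|\le2\varepsilon\|y_j\|.\tag{14}$$
Next, (3) with $s=s_j$ and $s'=s_k$ gives
$$\|y_j\|\le\|y_j-y_k\|+2\lambda_jh_k\le\|y_j-y_k\|+\varepsilon\|y_k\|.$$
Squaring the inequality $0\le\|y_j\|-\varepsilon\|y_k\|\le\|y_j-y_k\|$ and using (14), we find
$$\langle y_j,y_k\rangle\le\varepsilon\|y_j\|\|y_k\|+\tfrac12\|y_k\|^2\le2\varepsilon\|y_j\|\|y_k\|.$$

Thus the unit vectors $e_j=y_j/\|y_j\|$ have pairwise inner products at most $2\varepsilon$. For $k\ge2$, (14) gives $\|y_k\|\le4\varepsilon d$, so (12) implies
$$\langle e,e_k\rangle\ge\gamma d-2\varepsilon d\ge\tfrac12\gamma d.$$
Put $n=N-1$. Since $\|e\|\le d$,
$$\frac{n^2\gamma^2}4\le\Bigl\|\sum_{k=2}^Ne_k\Bigr\|^2\le n+2\varepsilon n^2=n+\frac{n^2\gamma^2}8.$$
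Hence $n\le8\gamma^{-2}$. □

## 2. Main Results

We begin with the sum theorem.

**Theorem 8.** *Let $T$ and $B$ be maximal monotone operators in $H$ with $\operatorname{int}D(T)\cap D(B)\neq\emptyset$, and let $1<p<\infty$. If $B$ has maximal $L^p$-regularity, then $T+B$ has maximal $L^q$-regularity for every $q\in(1,p]$.*

*Proof.* Let $A=T+B$. Consider a solution $u$ of (1) of size at most $R$, with $u(0)\in D(A)$ and $f\in C^1$. We use $w$ and the notation (8), and we write $\rho(t)=|Au(t)|$. Recall that $\rho$ is essentially bounded.

By (10), $\|w\|_1$ is bounded in terms of $R,d,r,m$. Thus $u$, regarded as a strong solution of $u'+Bu\ni f-w$, has size at most some $R'$ independent of $u$, $f$, and $\tau$. Take $Q_0$ from Lemma 5 for this $R'$ and $\delta=\frac18(4\kappa)^{-p}$. Set
$$Q=4\kappa Q_0,\qquad\beta=\tfrac1{24}Q^{-p},$$
and let $\gamma,L$ be the corresponding constants in Lemma 7.

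*Step 1: intervals on which $f$ and $w$ are small.* Suppose that $s<t$, $\lambda\ge3m$, and
$$\rho(s)\le\lambda,\qquad\int_s^t\|f\|\le\beta\lambda(t-s),\qquad\int_s^t\|w\|\le\beta\lambda(t-s).\tag{15}$$
We claim that
$$\operatorname{meas}\bigl(\{\rho>Q\lambda\}\cap(s,t)\bigr)\le\tfrac14Q^{-p}(t-s).\tag{16}$$

Write the element of least norm in $Au(s)$ as $\eta+\xi$, with $\eta\in Tu(s)$ and $\xi\in Bu(s)$. By (9), $\|\eta\|\le2\kappa\lambda$, and so $|Bu(s)|\le3\kappa\lambda$. Lemma 5, applied on $[s,t]$ at the level $3\kappa\lambda$, gives
$$\operatorname{meas}\bigl(\{|Bu|>3\kappa Q_0\lambda\}\cap(s,t)\bigr)\le\bigl(\tfrac18Q^{-p}+2\beta\bigr)(t-s).$$
Also, $\|w\|>\lambda$ on a subset of $(s,t)$ of measure at most $\beta(t-s)$. Since $\rho\le|Bu|+\|w\|$ almost everywhere and $3\kappa Q_0+1\le Q$, we obtain (16).

*Step 2: counting levels.* Choose positive integers $\ell$, $N_0$, and $n>N_0$, in this order, so that
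$$Q^\ell\ge L,\qquad N_0\ge\ell(1+8\gamma^{-2}),\qquad2^{-n}(4Q^p)^{N_0}\le\tfrac12.$$
Fix $\lambda>\rho(0)$ and define
$$E_j=\{t\in(0,\tau):\rho(t)>Q^j\lambda\},\qquad Z=\{t\in E_n:LF(t)\le\lambda\}.$$
For $t\in Z$ and $0\le j\le n$, let $s_j(t)$ be the left endpoint of the component of $E_j$ containing $t$. Then $s_0(t)\le\dots\le s_n(t)<t$ and $\rho(s_j(t))\le Q^j\lambda$.

Call $j\in\{0,\dots,n-1\}$ *active at $t$* if
$$\int_{s_j(t)}^t\|w\|\ge\beta Q^j\lambda\,(t-s_j(t)).$$
By Lemma 7, each residue class modulo $\ell$ contains at most $1+8\gamma^{-2}$ active indices. Hence at most $N_0$ indices are active at $t$.

For a set $\Gamma\subseteq\{0,\dots,n-1\}$ with $n-N_0$ elements, let $Z_\Gamma$ consist of those $t\in Z$ at which no index in $\Gamma$ is active. There are at most $2^n$ such sets, and they cover $Z$.

*Step 3: the measure of $Z_\Gamma$.* Fix $\Gamma$ and put
$$U_j=\bigcup_{t\in Z_\Gamma}(s_j(t),t),\qquad0\le j\le n.$$
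These open sets satisfy $U_0\subseteq E_0$ and $U_{j+1}\subseteq U_j\cap E_{j+1}$. Every component of $U_j$ has the form $(s,t^*)$, where $s$ is the left endpoint of a component of $E_j$ and $t^*$ is the supremum of the points of $Z_\Gamma$ in that component. In particular, $Z_\Gamma\setminus U_n$ contains at most one point of each component of $E_n$, so it is countable.

Let $j\in\Gamma$. For $t\in Z_\Gamma$ we have $3m\le F(t)\le\lambda/L\le\beta\lambda$. Thus (15) holds on $(s_j(t),t)$ with $Q^j\lambda$ in place of $\lambda$. By continuity of the integrals, it holds on every component of $U_j$. Step 1 gives
$$\operatorname{meas}U_{j+1}\le\tfrac14Q^{-p}\operatorname{meas}U_j\qquad(j\in\Gamma).$$
For the other indices we use only $U_{j+1}\subseteq U_j$. Multiplying these inequalities and summing over $\Gamma$, we obtain
$$\operatorname{meas}Z\le2^n(4Q^p)^{N_0-n}\operatorname{meas}E_0\le\tfrac12Q^{-np}\operatorname{meas}E_0.$$

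*Step 4: integration.* With $P=Q^n$, we have shown that
$$\operatorname{meas}\{\rho>P\lambda\}\le\tfrac12P^{-p}\operatorname{meas}\{\rho>\lambda\}+\operatorname{meas}\{LF>\lambda\}\tag{17}$$
for all $\lambda>\rho(0)$. For smaller $\lambda$, the left-hand side is at most $\tau$. Multiplying by $q\lambda^{q-1}$ and integrating over $\lambda>0$ gives
$$P^{-q}\int_0^\tau\rho^q\le\tau\rho(0)^q+\tfrac12P^{-p}\int_0^\tau\rho^q+L^q\int_0^\tau F^q.$$
Since $q\le p$ and $\int\rho^q<\infty$, the middle term can be absorbed on the left. The Hardy–Littlewood maximal theorem gives $\int F^q\le C_q(m^q\tau+\|f\|_q^q)$. The constants $P$ and $L$ do not depend on $u$, $f$, or $\tau$. This proves (4) with exponent $q$. □

Taking $T=0$ shows that maximal $L^p$-regularity always implies maximal $L^q$-regularity for $1<q<p$. Since the hypothesis and the conclusion of Theorem 8 are the same property, the theorem can also be iterated.

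For maximality of the sum, (5) can be weakened to $0\in\operatorname{int}(D(T)-D(B))$; see Attouch, Riahi, and Théra [13]. For maximal regularity it cannot.

**Example 9.** On $\mathbb R^4$, let
$$B_0x=(x_1-x_2,\ x_1+2x_3,\ -2x_2,\ 0),\qquad\nu=(1,0,1,-1).$$
Then $\langle B_0x,x\rangle=x_1^2$. An eigenvector of the upper $3\times3$ block with eigenvalue on the imaginary axis would have $x_1=0$, hence $x_2=0$, and hence $x_3=0$. So all eigenvalues of that block have positive real part, and $B_0e^{-tB_0}$ decays exponentially.

In $H=\ell^2(\mathbb N;\mathbb R^4)$, put
$$B=\bigoplus_{n\ge1}nB_0,\qquad V=\{x:\langle x^{(n)},\nu\rangle=0\text{ for all }n\},\qquad T=\partial I_V.$$
Since $\|Be^{-tB}\|\le C/t$, the contraction semigroup $e^{-tB}$ is analytic. Both $B$ and $T$ have maximal $L^p$-regularity for every $p$: the first by [5], and the second because $|Tx|=0$ on $V$. Adjusting the fourth coordinates shows that $V+\ker B=H$. Thus $D(T)-D(B)=H$, and $A=T+B$ is maximal monotone.

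Now consider
$$y(t)=\bigl(0,\ \sqrt2\cos(\sqrt2t),\ \sin(\sqrt2t),\ \sin(\sqrt2t)\bigr).$$
Direct computation gives $\langle y,\nu\rangle=0$, $y'+B_0y=-y_2\nu$, $\|y\|=\sqrt2$, and $\|y'\|=2$. Place $u_n(t)=t\,y(nt)$ and $f_n(t)=y(nt)$ in the $n$th block. Then $u_n'+Au_n\ni f_n$ on $[0,1]$, $|Au_n(0)|=0$, and both $u_n$ and $f_n$ are bounded by $\sqrt2$. However,
$$|Au_n(t)|\ge\|u_n'(t)\|-\|f_n(t)\|\ge2nt-2\sqrt2.$$
Hence $T+B$ has maximal $L^p$-regularity for no $p$.

The next theorem reduces the hypothesis on $B$, for all exponents at once, to a single estimate. For linear operators, (18) is maximal regularity on the half-line, whose independence of the exponent goes back to Sobolevskii [14].

**Theorem 10.** *Let $B$ be maximal monotone. Suppose that, for some $q\in(1,\infty)$ and $c>0$,*
$$\bigl\|(|Bv|-|Bv(0)|)^+\bigr\|_q\le c\|g\|_q\tag{18}$$
*for all $\tau>0$ and all weak solutions of $v'+Bv\ni g$ on $[0,\tau]$ with $v(0)\in D(B)$ and $g\in L^q$. Then the same estimate holds for every $p\in(1,\infty)$, with constant $2^pp'(1+c^q)$. In particular, $B$ has maximal $L^p$-regularity for every such $p$.*

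*Proof.* As before, we may assume that $g\in C^1$. Then $v$ is strong and $y=(|Bv|-|Bv(0)|)^+$ is essentially bounded. Estimate (18) implies maximal $L^q$-regularity, so Lemma 4 applies with $x=v(0)$. Since $\|g_n\|_q^q\le\lambda^{q-1}\|g\|_1$, inequalities (6) and (18) give
$$\lambda\operatorname{meas}\{y>\lambda\}\le(1+c^q)\|g\|_1.$$
Apply this estimate to the restriction of $v$ to each component of $\{y>\lambda\}$. At the left endpoint of such a component, $|Bv|\le|Bv(0)|+\lambda$. Summing, we get
$$\lambda\operatorname{meas}\{y>2\lambda\}\le(1+c^q)\int_{\{y>\lambda\}}\|g\|.$$
Multiplying by $\lambda^{p-2}$ and integrating yields
$$\frac1{p2^p}\int_0^\tau y^p\le\frac{1+c^q}{p-1}\int_0^\tau\|g\|\,y^{p-1}.$$
Hölder's inequality gives the assertion. □

**Corollary 11.** *Let $T$ be maximal monotone in $H$. Each of the following operators has maximal $L^p$-regularity for every $p\in(1,\infty)$:*

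(i) *$T+\partial\phi$, where $\phi:H\to(-\infty,\infty]$ is proper, convex, and lower semicontinuous, and $\operatorname{int}D(T)\cap D(\phi)\neq\emptyset$;*

(ii) *$T+B$, where $-B$ generates a linear analytic semigroup with $\|e^{-tB}\|\le1$ for $t\ge0$, and $\operatorname{int}D(T)\neq\emptyset$.*

*Proof.* (i) Since $D(\partial\phi)$ is dense in $D(\phi)$, condition (5) holds for $B=\partial\phi$. We verify (18) with $q=2$ and $c=1$ by Brézis's energy identity. Let $g\in C^1$, $\xi=g-v'$, and $\sigma=|Bv|$. The chain rule [1, Lemma 3.3] gives $\frac d{dt}\phi(v)=\langle\xi,v'\rangle$. Hence, if $\sigma(s)<\infty$,
$$\int_s^t\bigl(\|\xi\|^2+\|v'\|^2-\|g\|^2\bigr)=2\phi(v(s))-2\phi(v(t))\le2\sigma(s)\int_s^t\|v'\|.$$
Using $\sigma\le\|\xi\|$ and $2\sigma(s)\|v'\|\le\sigma(s)^2+\|v'\|^2$, we obtain
$$\int_s^t\bigl(\sigma^2-\sigma(s)^2\bigr)\le\int_s^t\|g\|^2.$$
On a component $(s,t)$ of $\{\sigma>\sigma(0)\}$, the integrand on the left is at least $(\sigma-\sigma(0))^2$. Summing over the components gives (18), which extends to $g\in L^2$ by Fatou's lemma. Now apply Theorems 10 and 8.

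(ii) The domain of $B$ is dense, so (5) holds. De Simon's theorem [5] states that the solution of $v'+Bv=g$, $v(0)=0$, satisfies $\|Bv\|_p\le C\|g\|_p$ on bounded intervals. Together with $\|Be^{-tB}x\|\le\|Bx\|$, this gives (4) for $B$. Now apply Theorem 8. □

We next turn to the sum with the time derivative. Let $X=L^{p'}(0,\tau;H)$, so that $X^*=L^p(0,\tau;H)$. For $u_0\in H$, define $\Lambda u=u'$ on
$$D(\Lambda)=\{u\in W^{1,p}(0,\tau;H):u(0)=u_0\}.$$
Let $\mathcal Tu=\{w\in X^*:w(t)\in Tu(t)\text{ a.e.}\}$, and define $\mathcal B$ in the same way. The admissible initial values form one of the interpolation classes introduced by D. Brézis [15].

**Theorem 12.** *Assume the hypotheses of Theorem 8, and put $A=T+B$.*

(i) *Every weak solution of (1) with $f\in L^p(0,\tau;H)$ belongs to $W^{1,p}(s,\tau;H)$ for all $s\in(0,\tau)$.*

(ii) *If*
$$\int_0^\tau\|A_tu_0\|^p\,dt<\infty,\tag{19}$$
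*in particular if $u_0\in D(T)\cap D(B)$, then $M=\Lambda+\mathcal T+\mathcal B:X\supseteq D(M)\to2^{X^*}$ is maximal monotone and surjective. If (19) fails, then $D(M)=\emptyset$.*

*Proof.* By Theorem 8, $A$ has maximal $L^p$-regularity.

(i) Let $u_k$ be strong solutions approximating $u$ as in Definition 1, and fix $x\in D(A)$. Apply Lemma 4 to $A$, $u_k$, and $x$. The numbers $G$ and the sizes of the comparison solutions are bounded independently of $k$, $n$, and $\lambda$. Therefore (4) and (6) give
$$\operatorname{meas}\{|Au_k|>\mu\}\le C\lambda^{-1}+C(1+\lambda^p)\mu^{-p},$$
with $C$ independent of $k,\lambda,\mu$. By lower semicontinuity and Fatou's lemma, the same holds for $u$. Letting first $\mu\to\infty$ and then $\lambda\to\infty$, we see that $u(s)\in D(A)$ for almost every $s$. For such $s$, apply (4) on $[s,\tau]$.

(ii) If $u\in D(M)$, then $|Au|\in L^p$. Since $A_t$ is $1/t$-Lipschitz,
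$$\|A_tu_0\|\le|Au(t)|+\frac1t\int_0^t\|u'\|.$$
Hardy's inequality gives (19).

Conversely, assume (19). Then $u_0\in\overline{D(A)}$, because $t\|A_tu_0\|\ge\operatorname{dist}(u_0,D(A))$. Let $u$ be the weak solution with initial value $u_0$ and right-hand side $f\in X^*$. Extend it by $u(-t)=J_tu_0$ for $0<t\le\tau$. The extension is continuous, and the resolvent identity gives
$$\|J_tu_0-J_su_0\|\le|t-s|\,\|A_tu_0\|.$$
Thus $u\in W^{1,p}(-\tau,0;H)$. Put $f(-t)=u'(-t)+A_tu_0$. Since $A_tu_0\in AJ_tu_0$, the extension is the weak solution on $[-\tau,\tau]$ with an $L^p$ right-hand side and initial value $J_\tau u_0\in D(A)$. By (4), it belongs to $W^{1,p}$. Lemma 2(iv) and (9) split $f-u'$ into $L^p$ selections of $Tu$ and $Bu$. Hence $f\in Mu$, and $M$ is surjective.

The operator $M$ is monotone because each summand is. Let $(v,g)\in X\times X^*$ be monotonically related to its graph. The map $\omega(x)=\|x\|^{p'-2}x$ is strictly monotone and uniformly continuous on bounded sets. So $A+\omega$ is maximal monotone with domain $D(A)$. Let $u$ be the weak solution of
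$$u'+Au+\omega(u)\ni g+\omega(v),\qquad u(0)=u_0.$$
It is also a weak solution for $A$ with right-hand side $g+\omega(v)-\omega(u)\in X^*$. By the preceding paragraph, this right-hand side belongs to $Mu$. The monotone relation gives
$$\int_0^\tau\langle\omega(v)-\omega(u),v-u\rangle\le0.$$
Thus $u=v$ and $g\in Mv$, which proves maximality. □

Finally, we consider variational inequalities. Recall that $S:X\to X^*$ is *pseudomonotone* if $v_n\rightharpoonup v$ and $\limsup\langle Sv_n,v_n-v\rangle\le0$ imply $\langle Sv,v-y\rangle\le\liminf\langle Sv_n,v_n-y\rangle$ for every $y\in X$. Here the brackets denote the pairing of $X^*$ with $X$.

**Definition 13.** Let $K\subseteq H$ be closed and convex, and let $f\in X^*$. Problem $\mathrm{EVI}(T,S,K,\phi,f,u_0)$ is *strongly solvable* if there are $u\in D(\Lambda)$ and $w\in\mathcal Tu$ such that, for almost every $t$, we have $u(t)\in K\cap D(\phi)$ and
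$$\langle u'(t)+w(t)+(Su)(t)-f(t),\,y-u(t)\rangle\ge\phi(u(t))-\phi(y)\qquad\text{for all }y\in K.\tag{20}$$

We use the following theorem of Browder, in the form given by Zeidler [16, Theorem 32.A].

**Lemma 14.** *Let $\mathcal K$ be a nonempty closed convex subset of a reflexive space $X$, and let $f\in X^*$. Let $M$ be maximal monotone with $D(M)\subseteq\mathcal K$, and let $S:X\to X^*$ be bounded, demicontinuous, and pseudomonotone. If $\mathcal K$ is unbounded, assume that there is $\bar u\in D(M)$ with $\langle Sv-f,v-\bar u\rangle>0$ for all $v\in\mathcal K$ of sufficiently large norm. Then $f\in Mu+Su$ for some $u\in D(M)$.*

**Theorem 15.** *Let $T$ be maximal monotone in $H$, let $\phi$ be proper, convex, and lower semicontinuous, and let $K\subseteq H$ be closed and convex. Assume that*
$$\operatorname{int}D(T)\cap K\cap D(\phi)\neq\emptyset,\qquad u_0\in D(T)\cap D(\partial(\phi+I_K)).$$
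*Let $1<p<\infty$ and $f\in X^*$, and let $S:X\to X^*$ be bounded, demicontinuous, and pseudomonotone. Then $\mathrm{EVI}(T,S,K,\phi,f,u_0)$ is strongly solvable in each of the following cases:*

(i) *$K$ is bounded;*

(ii) *$\langle Sv-f,v-u_0\rangle>0$ for all $K$-valued $v\in X$ of sufficiently large norm;*

(iii) *$S=0$, in which case $u$ is unique.*

*Proof.* Put $B=\partial(\phi+I_K)$. As in Corollary 11(i), $B$ has maximal $L^p$-regularity and (5) holds. By Theorem 12, $M=\Lambda+\mathcal T+\mathcal B$ is maximal monotone and surjective. Its domain contains the constant function $u_0$ and lies in the closed convex set $\mathcal K=\{v\in X:v(t)\in K\text{ a.e.}\}$.

In cases (i) and (ii), Lemma 14 gives $u$ with $f\in Mu+Su$. In case (iii), existence follows from surjectivity and uniqueness from (2). In every case there is $w\in\mathcal Tu$ with $f-u'-w-Su\in\partial(\phi+I_K)(u)$ almost everywhere. This is (20). □

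As an illustration, let $\Omega$ be a bounded domain and $H=L^2(\Omega)$. Let $\phi$ be the Dirichlet integral on $H_0^1(\Omega)$, and let $K=\{v\ge0\}$. Both $K$ and $D(\phi)$ have empty interior. Take orthonormal $\psi_1,\dots,\psi_N\in H$, put $\Pi v=(\langle v,\psi_i\rangle)_{i=1}^N$, and let $T=\Pi^*b\,\Pi$, where $b$ is any maximal monotone operator in $\mathbb R^N$ with $0\in\operatorname{int}D(b)$. Theorem 15 shows that the obstacle problem with nonlocal feedback
$$u_t+\partial(\phi+I_K)(u)+\Pi^*b(\Pi u)\ni f,\qquad u(0)=0,$$
has a unique solution in $W^{1,p}(0,\tau;L^2(\Omega))$ for every $f\in L^p(0,\tau;L^2(\Omega))$. The feedback law $b$ need not have a potential, and it may be multivalued and arbitrarily singular at the boundary of its domain.
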